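# Nested Algorithms Are Optimal up to Logarithms for Smooth Problems with a Strongly Convex Block

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the oracle complexity of smooth non-convex problems $\min F(z,u)$ that are strongly convex in $z\in\mathbb{R}^d$, with condition number $\kappa\ge5$, and arbitrary in $u\in\mathbb{R}^m$. The task is to find an approximate critical point of the reduced function $\min_zF(z,\cdot)$ whose value is essentially no worse than the initial one. For every fixed $m\le d$ we prove that, up to logarithmic factors, the complexity is the product of $\min\{d,\sqrt\kappa\}$ and the complexity of the same task for smooth functions of $m$ variables. This holds for deterministic and for randomized algorithms, even when exact minimization over $u$ is available. In the worst case, therefore, sharing work between convex sub-problems saves only logarithmic factors. Combined with a recent lower bound in fixed dimension, this shows that Nested Alternating Minimization with a suitable inner method is optimal up to logarithms whenever $d,m\ge6$.

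## 1 Introduction

Many non-convex models in signal processing and data fitting become convex once a few variables are frozen. In structured total least squares, for instance, an image $z$ with tens of thousands of pixels is estimated together with a blur $u$ described by a handful of weights. Such models have the form

$$\min_{(z,u)\in\mathbb{R}^d\times\mathbb{R}^m}F(z,u),\tag{1}$$

where $F$ is strongly convex in $z$ but not jointly convex.

Gur, Sabach and Shtern [16, 17] treat these problems by Nested Alternating Minimization (NAM), which alternates several steps of an inner method in $z$ with an exact minimization in $u$. They prove convergence to critical points. In experiments that count all inner iterations, they also find NAM clearly better than a scheme that takes one gradient step at a time, as in [3, 4].

Their theory is asymptotic, and it leaves open the question behind this comparison: *is nesting the best way to spend gradient evaluations?* A nested method pays for a convex solve at every outer step, although consecutive sub-problems are nearly the same. One could hope to share this work through warm starts, stored gradients or a single loop. We prove that in the worst case the gain is at most polylogarithmic.

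### 1.1 Oracle Complexity

Each block alone has been studied in depth. Up to logarithms, minimizing a smooth function of $d$ variables with condition number $\kappa$ costs

$$\chi\equiv\min\{d,\sqrt\kappa\}$$

gradient evaluations [21].

For a non-convex function with an $L$-Lipschitz gradient and initial gap $\Delta$, gradient descent reaches gradient norm $\varepsilon$ in $O(n)$ steps, where

$$n\equiv L\Delta/\varepsilon^2 .$$

This is optimal in high dimension [8]. The study of fixed dimension goes back to [25, 7]. In dimension one, $O(\log n)$ evaluations suffice [9], and in dimension two the deterministic complexity is $\Theta(\sqrt n)$ [19]. Very recently, gradient descent was shown to be optimal among randomized methods up to logarithms from dimension six on [23], and up to constants from dimension seven on [27].

Less is known about how the two costs combine. For jointly convex problems, nested methods give upper bounds of product form [14], but nesting can be beaten [13]. See also [12] for saddle-point problems with a small block. The closest lower bounds we know are those of order $\sqrt\kappa\,n$ for non-convex, strongly concave min-max problems [20, 26]. They rest on one explicit chain function, let both dimensions grow with $n$, and restrict how the algorithm forms its iterates. In particular, they say nothing about a small $u$-block, where the outer complexity need not be $n$.

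### 1.2 A Product Law for Nested Algorithms

Let $\Phi(u)=\min_zF(z,u)$. We ask for a point $u$ with $\|\nabla\Phi(u)\|\le\varepsilon$ and $\Phi(u)\le\Phi(0)+\varepsilon^2/L$. Let $N$ be the oracle complexity of this task. Let $Q_m(n)$ be its complexity for a directly accessible function of $m$ variables with an $L$-Lipschitz gradient. Our main result, Theorem 2, states that for fixed $m\le d$, $\kappa\ge5$ and large $n$,

$$N=\widetilde\Theta\big(\chi\cdot Q_m(n)\big),$$

for deterministic and for randomized algorithms. The tilde hides powers of $\log(\kappa n)$. The proof does not require knowing $Q_m$, and the known bounds on $Q_m$ give the following consequences.

| Dimensions | Algorithms | Complexity | Attained by |
|---|---|---|---|
| $m=1$ | deterministic or randomized | $\widetilde\Theta(\chi)$ | nested bracketing |
| $m=2$, $d\ge2$ | deterministic | $\widetilde\Theta(\chi\sqrt n)$ | nested flow trapping |
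| $m\ge6$, $d\ge6$ | deterministic or randomized | $\widetilde\Theta(\chi n)$ | NAM |

The last row includes the dimensions $d=256^2$ and $m=6$ used in [16]. In contrast, the one-step scheme can need $\Omega(\kappa n)$ iterations (Example 1).

The main contribution is the lower bound, for which we hide an *arbitrary* smooth function of $m$ variables inside a strongly convex minimization. The function is cut into local pieces at logarithmically many scales, and each piece is placed behind its own convex problem, called a lock. A piece affects the oracle only after its lock has been opened, which takes about $\chi$ calls. Any algorithm for Problem (1) can then be simulated with about $\chi$ times fewer evaluations of the hidden function.

A single lock is built from the max-function of Nemirovski and Yudin [21], smoothed in the spirit of [18, 22]. Hidden signs are used against randomized methods in [5], and simulation arguments are familiar from complexity theory [24]. What is new is the assembly of many locks into one smooth problem with a prescribed reduced function.

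Section 2 sets up the model. Section 3 gives the upper bounds and Section 4 the simulation theorem. Section 5 derives the product law.

## 2 The Model and Two Complexity Measures

Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line. We always take $\kappa\ge5$ and $n\ge2$.

**Assumption 1.** The function $F\colon\mathbb{R}^d\times\mathbb{R}^m\to\mathbb{R}$ satisfies:

(A1) $\nabla F$ is $L$-Lipschitz continuous.

(A2) Each $F(\cdot,u)$ is $(L/\kappa)$-strongly convex, and each $F(z,\cdot)$ has a minimizer.

(A3) $F(0,0)-\inf F\le\Delta$.

The minimizer $z^*(u)$ of $F(\cdot,u)$ is then $\kappa$-Lipschitz in $u$. The reduced function $\Phi$, which is the objective of variable projection methods [15], has the standard properties

$$\nabla\Phi(u)=\nabla_uF(z^*(u),u),\qquad \Phi-\tfrac L2\|\cdot\|^2\ \text{ is concave}.\tag{2}$$

**Definition 1.** [Approximate solution]. A point $u$ is an *$\varepsilon$-solution* for a differentiable function $\varphi\colon\mathbb{R}^m\to\mathbb{R}$ if

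$$\|\nabla\varphi(u)\|\le\varepsilon\quad\text{and}\quad\varphi(u)\le\varphi(0)+\varepsilon^2/L .$$

**Definition 2.** [Complexities]. A *call* at $(z,u)$ returns $F(z,u)$, $\nabla F(z,u)$ and a minimizer of $F(z,\cdot)$.

- $N(d,m,\kappa,n)$ is the least worst-case number of calls needed to find an $\varepsilon$-solution for $\Phi$ under Assumption 1.
- $Q_m(n)$ is the least worst-case number of value-and-gradient queries needed to find an $\varepsilon$-solution for a function $\varphi\colon\mathbb{R}^m\to\mathbb{R}$ with an $L$-Lipschitz gradient, $\varphi(0)=0$ and $\varphi\ge-\Delta$.

Both quantities have a deterministic and a randomized version. In the latter we count the expected number of calls or queries, and require success probability at least $2/3$ on every instance.

Algorithms know all parameters and are otherwise unrestricted. Statements about $N$ and $Q_m$ hold for both versions unless one is specified. Replacing $F$ by $(L/\varepsilon^2)F(\varepsilon\,\cdot/L)$ shows that $L$, $\Delta$ and $\varepsilon$ enter only through $n$. We call the case $L=\varepsilon=1$, $\Delta=n$ *normalized*.

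The following lemma, proved in the Appendix, lets us change the argument of $Q_m$.

**Lemma 1.** *We have $Q_m(n)\ge1/3$, and $Q_m(an)\le21a\,Q_m(n)$ for all $a\ge1$.*

We also need a classical approximation scheme [10]. Let $B\colon\mathbb{R}^m\to[0,1]$ be the tensor product of centered quadratic B-splines. It vanishes outside $[-3/2,3/2]^m$ and has a Lipschitz gradient. For $h>0$ and numbers $(y_p)_{p\in\mathbb{Z}^m}$, put

$$S_hy(v)=\sum_{p\in\mathbb{Z}^m}y_p\,B(v/h-p).$$

If $y_p=\psi(hp)$ for all $p$, we write $S_h\psi$. Recall that $S_h\psi=\psi$ for affine $\psi$.

**Lemma 2.** *Let $\nabla\psi$ be $K$-Lipschitz, where $K\ge1$, and let $|y_p-\psi(hp)|\le h^2$ for all $p$. Then $\nabla S_hy$ is $CK$-Lipschitz, and*

$$|S_hy-\psi|\le CKh^2,\qquad\|\nabla S_hy-\nabla\psi\|\le CKh .$$

*Proof.* Fix $v$, and subtract the tangent of $\psi$ at $v$ from $\psi$ and from the data. The boundedly many coefficients that matter near $v$ become $O(Kh^2)$. Derivatives of $B(\cdot/h-p)$ of order $k\le2$ are $O(h^{-k})$ almost everywhere, and the three bounds follow. □

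## 3 Upper Bounds by Nested Algorithms

In this section the problem is normalized. Given $z$, $u$ and $\gamma\in(0,1)$, one can use $O(\chi\log(\kappa/\gamma))$ calls to compute a point $z^+$ with

$$F(z^+,u)-\Phi(u)\le\gamma\,\big(F(z,u)-\Phi(u)\big).\tag{3}$$

To see this, let $e=F(z,u)-\Phi(u)$. After $j$ steps, the accelerated gradient method for strongly convex functions has gap at most $2(1-\kappa^{-1/2})^je$ [2, Theorem 10.42].

Alternatively, the ball around $z$ of radius $\kappa\|\nabla_zF(z,u)\|$ contains $z^*(u)$, and $F(\cdot,u)$ varies on it by at most $4\kappa^2e$. After $j$ steps on this ball, the center of gravity method has gap at most $4\kappa^2e\,(1-\exp(-1))^{j/d}$ [6, Section 2.1]. We use the cheaper of the two methods.

### 3.1 Nested Alternating Minimization

The next algorithm is NAM with one nested block. Unlike in [16], the number of inner iterations does not grow.

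**Algorithm 1** NAM with a fixed inner effort

1. **Initialization:** $z^{-1}=0$, $u^0=0$, $\gamma_0=1/(\kappa+n)$, and $\gamma_k=1/(\kappa+1)$ for $k\ge1$.
2. **Iterative step:** for $k\ge0$,
   - compute $z^k$ by applying (3) to $(z^{k-1},u^k)$ with $\gamma=\gamma_k$;
   - take $u^{k+1}\in\operatorname{argmin}F(z^k,\cdot)$;
   - return $u^k$ if $F(z^{k-1},u^k)-F(z^k,u^{k+1})\le1/4$.

**Proposition 1.** *Under Assumption 1, Algorithm 1 returns a $1$-solution for $\Phi$ after $O(\chi n\log\kappa)$ calls. The implied constant is absolute.*

*Proof.* Let $a_k$ and $b_k$ be the decreases of $F$ in the $z$-update and the $u$-update, and let $e_k=F(z^k,u^k)-\Phi(u^k)$. By (3) we have $e_k\le(a_k+e_k)/(\kappa+1)$, that is, $\kappa e_k\le a_k$.

Strong convexity gives $\|z^k-z^*(u^k)\|^2\le2\kappa e_k\le2a_k$. The descent lemma gives $\|\nabla_uF(z^k,u^k)\|^2\le2b_k$. Hence, by (2),

$$\|\nabla\Phi(u^k)\|\le\sqrt{2a_k}+\sqrt{2b_k}\le2\sqrt{a_k+b_k},$$

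which is at most $1$ at termination. Moreover,

$$\Phi(u^k)\le F(z^k,u^k)\le F(z^0,0)\le\Phi(0)+\gamma_0n\le\Phi(0)+1 .$$

Since $\sum_k(a_k+b_k)\le n$, there are at most $4n+1$ outer iterations. □

**Example 1.** [One inner step]. Let $n\ge32$ and $\alpha=\sqrt{2/\kappa}$. Let $g$ be the convex $C^1$ function that equals $-2u$ for $u\le n/4$, has $g''=1/4$ on $(n/4,n/4+8)$, and is constant afterwards. Then

$$F(z,u)=\tfrac14(u-\alpha z_1)^2+\tfrac12z_2^2+g(u)$$

satisfies the normalized Assumption 1, and $\Phi=g$. Alternating one gradient step of length $1$ in $z$ with exact minimization in $u$ gives $u^k=4+4(k-1)/\kappa$ for $k\ge1$, as long as this is at most $n/4$. Thus $|\Phi'(u^k)|=2$ for all $k\le\kappa n/32$. Adding separate quadratic terms gives the same example in any larger dimensions.

### 3.2 Nesting an Arbitrary Outer Method

When $m$ is small, there are better outer methods than alternation. They cannot be applied to $\Phi$ directly, because $\nabla\Phi$ may have a Lipschitz constant of order $\kappa$ and is known only approximately. The next proof handles both difficulties.

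**Proposition 2.** *We have $N(d,m,\kappa,n)\le C\chi\,Q_m(n)\log^2(\kappa n)$.*

*Proof.* Assume $F(0,0)=0$ and put $\delta=1/10$. By the descent lemma and (2),

$$-n\le\Phi(u)\le F(0,u)\le n+\|u\|^2,\qquad\|\nabla\Phi(u)\|^2\le2(\Phi(u)+n).\tag{4}$$

*Step 1: smoothing.* Let $\Psi(u)=\max_v\{\Phi(v)-\|v-u\|^2\}$, so that $\Psi\ge\Phi$. By (2), the maximand is $1$-strongly concave in $v$. Denote its maximizer by $v(u)$.

The function $\Psi+\|\cdot\|^2$ is convex, being a maximum of affine functions. The function $\Psi-\|\cdot\|^2$ is concave, because

$$\Phi(v)-\|v-u\|^2-\|u\|^2=\big(\Phi(v)-\tfrac12\|v\|^2\big)-\tfrac12\|v-2u\|^2$$

is jointly concave. So $\nabla\Psi$ is $2$-Lipschitz, and

$$\nabla\Psi(u)=2(v(u)-u)=\nabla\Phi(v(u)),\qquad\Phi(v(u))=\Psi(u)+\tfrac14\|\nabla\Psi(u)\|^2.\tag{5}$$

*Step 2: evaluation.* Let $\|u\|=O(n)$ and $\tau\in(0,1)$. We claim that $C\chi\log^2(\kappa n/\tau)$ calls suffice to compute $\Psi(u)$ within $\tau$ and $v(u)$ within $\sqrt{2\tau}$.

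Let $q(v)=\|v-u\|^2-\Phi(v)$. By (4), its minimizer lies in a ball of radius $O(n)$, on which $q$ varies by $O(n^2)$. At a point $v$ of this ball, apply (3) from $z=0$ to obtain $\tilde z$ with $F(\tilde z,v)\le\Phi(v)+\tau/4$. The convex function $\|\cdot-u\|^2-F(\tilde z,\cdot)$ lies below $q$ and is within $\tau/4$ of $q$ at $v$. It therefore supplies an approximate value and a $(\tau/4)$-subgradient of $q$.

Run the center of gravity method with these data. A point discarded by the cut at $v$ has value at least $q(v)-\tau/4$. By the usual volume argument, $O(\log(n/\tau))$ cuts produce a query point within $\tau/2$ of the minimal value. The query point with the best approximate value proves the claim.

*Step 3: localization.* Compute $\tilde z$ with $F(\tilde z,0)\le\Phi(0)+\delta$, and let $b=-\frac12\nabla_uF(\tilde z,0)$. Then $\|b\|=O(\sqrt n)$. Also $\Phi(v)\le\Phi(0)+\delta-2\langle b,v\rangle+\frac12\|v\|^2$ for all $v$, which gives $\Psi(b)\le\Phi(0)+\delta$.

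Fix a smooth $\zeta\colon\mathbb{R}^m\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. With $R=4n/\delta$, define

$$\psi(x)=\zeta(x/R)\big(\Psi(b+x)-\Psi(b)\big)+\delta\big(\sqrt{1+\|x\|^2}-1\big).$$

The difference $\Psi(b+x)-\Psi(b)$ is at least $-2n$. For $\|x\|\le2R$ it is $O(R^2)$, and its gradient is $O(R)$. Hence $\nabla\psi$ is $C$-Lipschitz, $\psi(0)=0$ and $\psi\ge-2n$. Moreover, $\psi(x)\le1$ implies $\|x\|<R$.

*Step 4: the outer method.* Let $y_p$ be an approximation of $\psi(hp)$ within $h^2$, computed deterministically by Step 2. No calls are needed when $\|hp\|\ge2R$. Put $\tilde\psi=S_hy-S_hy(0)$. For a small constant $h$, Lemma 2 shows that $\nabla\tilde\psi$ is $C$-Lipschitz, and that the values and gradients of $\tilde\psi$ are within $\delta$ of those of $\psi$.

The function $\tilde\psi$ is determined by $F$, and an *exact* query to it needs boundedly many of the $y_p$. By Lemma 1, $CQ_m(n)$ such queries find a $\delta$-solution $x$ for $\tilde\psi$. It satisfies $\psi(x)\le2\delta$, so $\|x\|<R$ and

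$$\|\nabla\Psi(b+x)\|\le3\delta,\qquad\Psi(b+x)\le\Phi(0)+3\delta .$$

Finally, compute $v(b+x)$ within $\delta/(1+\kappa)$. By (5), and since $\nabla\Phi$ is $(1+\kappa)$-Lipschitz, the result is a $1$-solution for $\Phi$. If a randomized outer method fails and returns $\|x\|\ge R$, we skip this last computation. □

## 4 Hiding a Function in a Convex Block

For $\mu>0$ and a vector $y$ of any length, define the smoothed maximum

$$M_\mu(y)=\max\Big\{\langle w,y\rangle+\tfrac\mu2\big(1-\|w\|^2\big):\ w\ge0,\ \textstyle\sum_jw_j=1\Big\}.$$

The maximizer is $\nabla M_\mu(y)$. It has the form $w_j=\max\{y_j-\tau,0\}/\mu$ with $\tau\ge\max_iy_i-\mu$. The following properties are immediate.

(M1) $M_\mu$ is convex and non-decreasing. Adding a number to all entries adds it to $M_\mu$. Appending an entry does not decrease $M_\mu$.

(M2) $\max_jy_j\le M_\mu(y)\le\max_jy_j+\mu/2$, and $\nabla M_\mu$ is $(1/\mu)$-Lipschitz.

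(M3) An entry with $y_j<\max_iy_i-\mu$ can be deleted without changing $M_\mu$ near $y$.

### 4.1 Locks

Fix an integer $T\ge2$ and let $\mu=1/(2T)$.

**Definition 3.** [Lock]. A *key* consists of signs $s\in\{-1,1\}^T$ and a permutation $\pi$ of $\{1,\dots,T\}$. Its *lock* is the function on $\mathbb{R}^T$ given by

$$\lambda(x)=M_\mu\big(\ell_1(x),\dots,\ell_T(x)\big),\qquad\ell_j(x)=1+\pi(j)/T-s_jx_j .$$

A point $x$ *opens* the lock if $\lambda(x)\le1$. The *reply* at $x$ is the set of triples $(j,s_j,\pi(j))$ for which $\ell_j(x)>\max_i\ell_i(x)-1/T$.

By (M3), the reply at $x$ determines $\lambda$ near $x$. By (M2), a point that opens the lock satisfies $s_jx_j>0$ for every $j$.

**Lemma 3.** *Consider a deterministic procedure that chooses points $x^1,x^2,\dots$, each as a function of the earlier replies.*

*(i) For a uniformly random key, $x^{q+1}$ opens the lock with probability at most $2^{-T}(55T)^q$.*

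*(ii) A key can be built online, consistently with all replies, so that none of $x^1,\dots,x^T$ opens the lock.*

*Proof.* (i) Given the past, a reply is determined by its new triples, since it can be recomputed from these and the old ones.

Suppose that $r$ indices are still unrevealed, and count the possible sets of $k\ge1$ new triples. There are $\binom rk$ choices of indices, $2^k$ choices of signs, and at most $T$ choices of $\pi(j)$ for the smallest new index. Any two values $\ell_j(x)$ in a reply differ by less than $1/T$, so each remaining $\pi(j)$ has at most two possible values. The count is thus at most $T4^k\binom rk$. This bound also holds for $k=0$.

Consequently, the number of sequences of $q$ replies with $k_1,\dots,k_q$ new triples, where $S=\sum_ik_i$, is at most

$$\frac{T!}{(T-S)!}\prod_{i=1}^q\frac{T\,4^{k_i}}{k_i!}.$$

Each sequence fixes $S$ values of $\pi$ and the point $x^{q+1}$. If this point opens the lock, it also fixes all $T$ signs. A random key meets these requirements with probability at most $2^{-T}(T-S)!/T!$. Summing over $k_1,\dots,k_q$ and using $\sum_k4^k/k!<55$ proves (i).

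(ii) On receiving $x^i$, choose an unassigned index $j$ with the largest $|x^i_j|$. Set $\pi(j)=T-i+1$, and choose $s_j$ so that $s_jx^i_j\le0$. Then $\lambda(x^i)\ge\ell_j(x^i)>1$. However the key is completed, every still unassigned $j'$ has $\ell_{j'}(x^i)\le\ell_j(x^i)-1/T$. So the reply involves only assigned indices. □

### 4.2 Placing a Function behind a Lock

Let $\mathcal{G}$ be the set of functions $g\colon\mathbb{R}^m\to\mathbb{R}$ that vanish outside $[-3/2,3/2]^m$ and for which $|g|$, $\|\nabla g\|$ and the Lipschitz constant of $\nabla g$ are at most $1/8$.

The next lemma realizes any such $g$ as the optimal value of a locked convex problem. It matters that the realization is exact, since we will later multiply it by factors as large as $n$.

**Lemma 4.** *For every key and every $g\in\mathcal{G}$ there is a function $G\colon\mathbb{R}^T\times\mathbb{R}^m\to\mathbb{R}$ with the following properties.*

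(G1) Regularity. *$\nabla G$ is $C$-Lipschitz, $G(0,y)\le3$, and $G(\xi,y)-\|\xi\|^2/(50T^2)+C\|y\|^2$ is jointly convex.*

(G2) Exact value. *$\min_\xi G(\xi,y)=g(y)$ for all $y$.*

(G3) Locality. *If $y\notin(-2,2)^m$, then $G(\xi,y)=G_0(\xi)$, where $G_0$ depends on neither the key nor $g$.*

(G4) Secrecy. *Near $(\xi,y)$, the function $G$ is determined by $g$ and the reply at $\xi/\sqrt T$. If $\xi/\sqrt T$ does not open the lock, it is determined by the reply alone.*

*Proof.* Define

$$W(r)=\min_{x\in\mathbb{R}^T}\Big\{\frac{\|x\|^2}{50T}+M_{1/2}\big(\lambda(x)-r,\,0\big)\Big\}.\tag{6}$$

Different locks differ by a signed permutation of $x$, so $W$ does not depend on the key. It is non-negative, non-increasing and convex. Also, $W(r)-r^2$ is an infimum of concave functions. Hence $W'$ exists and is $2$-Lipschitz.

For $r\ge-2$, the point $x=5s$ has $\lambda(x)-r\le-7/8$, so $W(r)\le1/2$ by (M3). Convexity gives $W'(r)\ge W(r)-W(r-1)$, and therefore

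$$-\tfrac12\le W'(r)\le0\qquad\text{for }r\ge-1.\tag{7}$$

We next bound the minimizer $x$ in (6) when $r\ge-1$. The optimality condition is $x_j=25T\alpha w_js_j$. Here $\alpha\ge0$ is the derivative of $M_{1/2}$ in its first entry, and $w$ is the gradient of $M_\mu$. If $x_j\ne0$, then $s_jx_j=|x_j|$, $\alpha>0$ and $w_j>0$. The last two inequalities imply $\lambda(x)\ge r-\frac12$ and $\ell_j(x)\ge\lambda(x)-\frac32\mu\ge-2$. Since $\ell_j(x)\le2-|x_j|$, we obtain

$$\|x\|_\infty\le4.\tag{8}$$

By (7), the function $\Theta(r)=r+W(r)-W(0)$ has a Lipschitz derivative with values in $[1/2,1]$ on $[-1,1]$. So $\theta=\Theta^{-1}\circ g$ is well defined. It satisfies $|\theta|\le1/4$, it vanishes wherever $g$ does, and its gradient is bounded by $C$ and $C$-Lipschitz.

Fix a smooth $t\colon\mathbb{R}^m\to[0,8]$ that equals $0$ on $[-3/2,3/2]^m$ and $8$ outside $(-2,2)^m$. Let $\nu(x)=M_\mu(x,-x)$, a smoothing of $\|x\|_\infty$. With $x=\xi/\sqrt T$, define

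$$G(\xi,y)=\frac{\|x\|^2}{50T}+M_{1/2}\big(\lambda(x)-t(y),\ \theta(y),\ \nu(x)-5\big)-W(t(y)).\tag{9}$$

To prove (G1), note that $\nabla\lambda$ and $\nabla\nu$ are bounded by $1$ and are $4T$-Lipschitz. As functions of $(\xi,y)$, the three entries in (9) and $W\circ t$ therefore have bounded, $C$-Lipschitz gradients. This gives the bound on $\nabla G$. Each of the three entries, and also $-W\circ t$, becomes convex after adding $C\|y\|^2$, so convexity follows from (M1). Finally, $G(0,y)\le\lambda(0)+1/4\le3$.

To prove (G2), first delete the third entry. By (M1) and (6), the minimum over $\xi$ is then

$$\theta(y)+W\big(t(y)+\theta(y)\big)-W(t(y)).$$

On $[-3/2,3/2]^m$ this equals $\Theta(\theta(y))=g(y)$. Elsewhere it equals $0=g(y)$. Restoring the third entry cannot decrease the function. Nor does it change the value at the minimizer, where (8) gives $\nu(x)-5\le-7/8<\theta(y)-1/2$.

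To prove (G3), let $y\notin(-2,2)^m$. Then $\theta(y)=0$ and

$$\lambda(x)-t(y)\le\nu(x)+\tfrac{17}8-8<(\nu(x)-5)-\tfrac12 .$$

So the first entry can be deleted, for every $x$.

To prove (G4), note that the key enters (9) only through $\lambda$, and $g$ only through $\theta$. Suppose that $\lambda(x)>1$. If $y\in[-3/2,3/2]^m$, the first entry exceeds $1$, so the second can be deleted near $(\xi,y)$. Otherwise $\theta$ vanishes near $y$. □

### 4.3 The Simulation Theorem

We now combine the locks. Property (G3) allows distant locks to use the same coordinates, which keeps the dimension close to $T$.

**Theorem 1.** [Simulation]. *For every $n\ge2$ there are numbers $P,K\in[m,C\log n]$ with the following property. Let $T\ge2$ and $d\ge m+PT$. To each $\psi\colon\mathbb{R}^m\to[-2n,2n]$ with a $7$-Lipschitz gradient one can assign a function $\psi_0$ and a family $\mathcal{H}(\psi)$ of functions on $\mathbb{R}^d\times\mathbb{R}^m$ such that:*

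*(i) The gradient of $\psi_0$ is $K$-Lipschitz, $|\psi_0-\psi|\le1/8$ and $\|\nabla\psi_0-\nabla\psi\|\le1/8$.*

*(ii) Every $F\in\mathcal{H}(\psi)$ satisfies Assumption 1 with $L=5K$, $\kappa=20KT^2$ and $\Delta=Cn$. Its reduced function is*

$$\Phi(u)=\min_v\big\{\psi_0(v)+K\|v-u\|^2\big\}.\tag{10}$$

*(iii) Let $\mathcal{A}$ make at most $N$ calls on every member of every such family. Then a simulator with access only to values of $\psi$ can reproduce the run of $\mathcal{A}$ on some $F\in\mathcal{H}(\psi)$, using at most*

$$C\,N\,\frac{P\log T}{T}$$

*values. If $\mathcal{A}$ is deterministic, so is the simulator. If $\mathcal{A}$ is randomized, both counts are in expectation, and $F$ is chosen independently of the random bits of $\mathcal{A}$.*

*Proof.* *Step 1: decomposition.* Let $h_i=2^ih_0$, where $h_0<1$ is a small constant, and let $J$ be the least index with $h_J\ge\sqrt n$. Put $\psi_i=S_{h_i}\psi$ for $0\le i\le J$, and $\psi_{J+1}=0$. Set $P=5^m(J+1)$, and let $K$ be a sufficiently large constant multiple of $P$. Lemma 2 gives (i).

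For $0\le i\le J$ and $p\in\mathbb{Z}^m$, define

$$g_{i,p}(y)=\frac{B(y)}{A\,h_i^2}\,(\psi_i-\psi_{i+1})\big(h_i(y+p)\big).$$

For a sufficiently large constant $A\ge8$, all these functions belong to $\mathcal{G}$. For $i<J$ this follows from Lemma 2, and for $i=J$ from $|\psi|\le2h_J^2$. Each $g_{i,p}$ is determined by at most $C$ values of $\psi$. Since the integer translates of $B$ sum to one,

$$\psi_0(v)=\sum_{i=0}^J\sum_{p\in\mathbb{Z}^m}A\,h_i^2\,g_{i,p}(v/h_i-p).\tag{11}$$

*Step 2: construction.* Choose a key for each pair $(i,p)$. Let $G_{i,p}$ be the function of Lemma 4 for this key and $g_{i,p}$.

A *layer* is a pair $(i,\rho)$, where $\rho$ is a residue class of $\mathbb{Z}^m$ modulo $5$. There are $P$ layers, and each has its own variable $\xi_{i,\rho}\in\mathbb{R}^T$. The cubes $p+[-5/2,5/2]^m$ with $p\in\rho$ tile $\mathbb{R}^m$. When $v/h_i$ lies in the cube of $p$, set

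$$H_{i,\rho}(\xi_{i,\rho},v)=A\,h_i^2\,G_{i,p}\big(\xi_{i,\rho}/h_i,\ v/h_i-p\big).$$

By (G3), these definitions agree near the boundaries of the cubes. The smoothness and convexity statements of (G1) thus hold locally for $H_{i,\rho}$, with the factor $A$, and hence globally.

Let $H(\xi,v)$ be the sum over all layers. By the choice of $K$, the gradient of $H$ is $K$-Lipschitz, and

$$H(\xi,v)-\frac{\|\xi\|^2}{8T^2}+\frac K2\|v\|^2$$

is jointly convex. By (G2) and (11), we have $\min_\xi H(\xi,v)=\psi_0(v)$.

Write $z=(\xi,v,z')$, where $z'$ holds any remaining coordinates, and put

$$F(z,u)=H(\xi,v)+K\|v-u\|^2+\tfrac12\|z'\|^2.\tag{12}$$

Let $\mathcal{H}(\psi)$ consist of these functions, for all choices of keys. The gradient of $F$ is $5K$-Lipschitz, $F(\cdot,u)$ is $1/(4T^2)$-strongly convex, and $F(z,\cdot)$ has the unique minimizer $u=v$. Moreover,

$$F(0,0)\le3A\,5^m\sum_{i=0}^Jh_i^2\le Cn,\qquad\inf F=\inf\psi_0\ge-2n-1 .$$

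This proves (ii).

*Step 3: simulation.* A call *touches* the lock $(i,p)$ if $v/h_i-p\in[-2,2]^m$. It does so at the point $\xi_{i,\rho}/(h_i\sqrt T)$, where $\rho$ is the class of $p$. A call touches at most one lock in each layer, so at most $P$ locks.

By (G3) and (G4), $F$ is determined near the called point by the replies of the touched locks, together with the functions $g_{i,p}$ of those that are opened. The simulator therefore evaluates $\psi$ only when a lock is opened for the first time, at a cost of at most $C$ values. It remains to count the opened locks.

If $\mathcal{A}$ is deterministic, build every key online by Lemma 3(ii). Any completion of the keys gives a member of $\mathcal{H}(\psi)$ that agrees with the run so far. So the run ends within $N$ calls. An opened lock has been touched more than $T$ times, and hence at most $PN/T$ locks are opened.

If $\mathcal{A}$ is randomized, draw the keys independently and uniformly. Let $q=\lfloor T/(2\log_2(55T))\rfloor$. Call a lock *lucky* if it is opened within its first $q+1$ touches. The expected number of opened locks that are not lucky is at most $PN/(q+1)$.

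Now fix one lock, and condition on all other keys and on the random bits of $\mathcal{A}$. Until this lock is first touched, the run does not depend on its key. So the conditioning decides whether it is ever touched. If it is, then by (G4) the points at which it is touched are chosen by a procedure as in Lemma 3. The lock is then lucky with probability at most

$$\sum_{k=0}^q2^{-T}(55T)^k\le2^{1-T/2}.$$

The expected number of touched locks is at most $PN$. Hence the expected number of opened locks is at most

$$PN\Big(\frac1{q+1}+2^{1-T/2}\Big)\le C\,N\,\frac{P\log T}{T},$$

which proves (iii). □

**Remark 1.** The function (12) has the form $f(z)-2K\langle v,u\rangle+K\|u\|^2$, where $f$ is strongly convex and $v$ consists of $m$ coordinates of $z$. The coupling is bilinear, and the entire dependence on $u$ may be disclosed to the algorithm. The simulator also reproduces $F$ on a neighborhood of each called point. So the theorem holds for every local oracle, including one that returns higher derivatives where they exist.

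## 5 Optimality of Nested Algorithms

We can now prove the main result.

**Theorem 2.** [Product law]. *For every $m\ge1$ there are constants $c,C,n_0>0$ such that, for all $d\ge m$, $\kappa\ge5$ and $n\ge n_0$,*

$$\frac{c\,\min\{d,\sqrt\kappa\}\,Q_m(n)}{\log^3n\,\log\kappa}\ \le\ N(d,m,\kappa,n)\ \le\ C\min\{d,\sqrt\kappa\}\,Q_m(n)\log^2(\kappa n).$$

*This holds for the deterministic complexities and for the randomized ones.*

*Proof.* The upper bound is Proposition 2. For the lower bound, let $n'=c\,n/\log n$ with $c$ small, and take $n_0$ so large that $n'\ge2$. Let $\varphi$ be a normalized instance for $Q_m(n')$. Take $P$ and $K$ from Theorem 1 applied with $n'$, and set

$$T=\Big\lfloor\min\Big\{\frac{d-m}P,\ \sqrt{\frac\kappa{20K}}\Big\}\Big\rfloor .$$

Suppose first that $T\ge2$. Then $T\ge c\chi/P$.

We begin by making $\varphi$ bounded. Let $\omega(r)=r$ for $r\le n'$, let $\omega(r)=r-(r-n')^2/(2n')$ on $[n',2n']$, and let $\omega$ be constant afterwards. Put $\psi=\omega\circ\varphi$. Wherever $\varphi\le2n'$ we have $\|\nabla\varphi\|^2\le2(\varphi+n')\le6n'$. Hence $\nabla\psi$ is $7$-Lipschitz, and $|\psi|\le2n'$.

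Take $\varepsilon=1/4$. The members of $\mathcal{H}(\psi)$ have condition number at most $\kappa$, and $L\Delta/\varepsilon^2\le Cn'\log n'\le n$. By Theorem 1(iii), we can find an $\varepsilon$-solution $u$ for (10) with at most

$$C\,\frac{\log^2n\,\log\kappa}{\chi}\,N(d,m,\kappa,n)\tag{13}$$

queries to $\varphi$.

Let $v$ be the minimizer in (10). Then $\nabla\Phi(u)=2K(u-v)=\nabla\psi_0(v)$. Since $\nabla\psi_0$ is $K$-Lipschitz,

$$\|\nabla\psi_0(u)\|\le\tfrac32\|\nabla\Phi(u)\|\le\tfrac38,$$

and

$$\psi_0(u)\le\Phi(u)+\frac{3\|\nabla\Phi(u)\|^2}{8K}\le\Phi(0)+\tfrac18\le\psi_0(0)+\tfrac18 .$$

Theorem 1(i) now gives $\|\nabla\psi(u)\|\le1/2$ and $\psi(u)\le3/8$. In particular, $\psi=\varphi$ near $u$, so $u$ is a $1$-solution for $\varphi$. Thus $Q_m(n')$ is at most (13).

Suppose now that $T<2$. Then $\chi\le C\log n$, and no locks are needed. Take $z=(v,z')$ and

$$F(z,u)=\varphi(v)+\|v-u\|^2+\tfrac12\|z'\|^2 .$$

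This function satisfies Assumption 1 with $L=5$, condition number $5$ and $\Delta=n'$. One call costs one query to $\varphi$. The estimates above, with $K=1$ and $\psi_0=\varphi$, give $Q_m(n')\le N(d,m,\kappa,n)$. So $Q_m(n')$ is again at most (13).

In both cases, Lemma 1 gives $Q_m(n)\le C\log n\cdot Q_m(n')$, which completes the proof. □

**Corollary 1.** [Optimality of NAM]. *For $d,m\ge6$, $\kappa\ge5$ and large $n$, the deterministic and randomized complexities satisfy*

$$N(d,m,\kappa,n)=\widetilde\Theta\Big(\min\{d,\sqrt\kappa\}\cdot\frac{L\Delta}{\varepsilon^2}\Big),$$

*with constants independent of $d$ and $m$. Algorithm 1 attains this bound.*

*Proof.* Ou and Paudice [23] consider functions on $\mathbb{R}^6$ with $L=\Delta=1$. They prove that a randomized algorithm needs $\widetilde\Omega(\varepsilon^{-2})$ value-and-gradient queries, in worst-case expectation, to find a point with gradient norm at most $\varepsilon$.

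An $\varepsilon$-solution is such a point. The normalization $\varphi(0)=0$ costs one query, and errors can be removed by checking the output and repeating. Hence $Q_6(n)=\widetilde\Omega(n)$, and Theorem 2 gives the lower bound for $m=6$. For $m>6$, add $\frac L2\|u'\|^2$ in the extra coordinates $u'$. The upper bound is Proposition 1. □

**Corollary 2.** *Let $d\ge m$, $\kappa\ge5$, and let $n$ be large. For $m=1$, both complexities are $\widetilde\Theta(\chi)$. For $m=2$, the deterministic complexity is $\widetilde\Theta(\chi\sqrt n)$.*

*Proof.* Let $m=1$. The function $\varphi(x)+\frac12(\sqrt{1+x^2}-1)$ is zero at $0$ and positive at $\pm3n$. In $O(\log n)$ queries, three-point bracketing finds a point where this function is non-positive and which is within $1/4$ of one of its local minimizers. This point is a $1$-solution for $\varphi$. So $1/3\le Q_1(n)\le C\log n$.

For $m=2$, the deterministic complexity of finding a point with a small gradient is $\Theta(\sqrt n)$ [19, Theorems 3.2 and 4.1]. The algorithm there never increases the value at its current point, so it also meets Definition 1. In both cases Theorem 2 applies. □

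In the same way, the lower bounds of [23] in dimensions below six are multiplied by $\chi$, up to logarithms.

**Remark 2.** The product law also holds for the block-wise notion of accuracy that is natural for alternating methods, namely

$$F(z,u)-\Phi(u)\le\varepsilon^2/L,\qquad\|\nabla_uF(z,u)\|\le\varepsilon,\qquad F(z,u)\le\Phi(0)+\varepsilon^2/L .$$

The last pair $(z^k,u^k)$ of Algorithm 1 satisfies these conditions. So does the output of Proposition 2 after one more inner solve.

Conversely, for the instances in the proof of Theorem 2, the function $\Phi+K\|\cdot\|^2$ is convex. The non-negative function $F(z,\cdot)-\Phi$ therefore has curvature at most $4K\le L$. This gives $\|\nabla_uF(z,u)-\nabla\Phi(u)\|^2\le2L\,(F(z,u)-\Phi(u))$, so $u$ is a $3\varepsilon$-solution for $\Phi$.

**Remark 3.** The product law fails for the weaker requirement $\|\nabla F(z,u)\|\le\varepsilon$, which gradient descent meets in $O(n)$ steps for every $\kappa$. Such a point can still have a gap of order $\kappa\varepsilon^2/L$ in its convex block.

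## 6 Conclusion

We showed that, for smooth problems with a strongly convex block and a non-convex block of fixed dimension, the costs of the two blocks multiply, up to logarithmic factors. When both blocks have dimension at least six, NAM attains the resulting bound. The one-step scheme can be slower by a factor of order $\sqrt\kappa/\log\kappa$ or more. This gives worst-case support to the advantage of nesting observed in [16].

We have not tried to optimize the logarithmic factors. Our hard instances are not quadratic in $z$, so it remains open whether least squares structure allows work to be shared between sub-problems. The complexity under the weaker requirement of Remark 3 also remains open when $m=2$.

## Appendix

*Proof of Lemma 1.* We work in the normalized case. The two functions $\frac12(x_1\pm2)^2-2$ have no common $1$-solution. An algorithm that makes no query with probability $p$ therefore fails on one of them with probability at least $p/2$. Hence $p\le2/3$ and $Q_m(n)\ge1/3$.

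Now let $\varphi$ be an instance for $Q_m(an)$. Given a base point $b$, define

$$E=\big\{x:\ \varphi(x)-\tfrac12\|\nabla\varphi(x)\|^2\ge\varphi(b)-n\big\}.$$

Suppose that $b\in E$. We claim that some function $\psi\ge\varphi(b)-n$ with a $1$-Lipschitz gradient has the same values and gradients as $\varphi$ on $E$. For finite sets this appears in [11], and we use the extension formula of [1]. Let

$$U(y)=\inf_{x\in E}\big\{\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac12\|y-x\|^2\big\}.$$

Then $U\ge\max\{\varphi,\varphi(b)-n\}$, and $U=\varphi$ on $E$. Define $\psi$ so that $\psi+\frac12\|\cdot\|^2$ is the convex envelope of $V=U+\frac12\|\cdot\|^2$. Since $\max\{\varphi,\varphi(b)-n\}+\frac12\|\cdot\|^2$ is a convex minorant of $V$,

$$\max\{\varphi,\varphi(b)-n\}\le\psi\le U .$$

The inequality $V(y+e)+V(y-e)-2V(y)\le2\|e\|^2$ passes to the convex envelope, by translating all points of a convex combination. So the second differences of $\psi$ lie in $[-\|e\|^2,\|e\|^2]$, and $\nabla\psi$ is $1$-Lipschitz. The non-negative function $\psi-\varphi$ vanishes on $E$, and hence so does its gradient. This proves the claim.

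Starting from $b=0$, repeat the following attempt. Query $b$, run an algorithm for gap $n$ on $\varphi(b+\cdot)-\varphi(b)$, and query its output. If any queried point $x$ lies outside $E$, interrupt the attempt and replace $b$ by $x-\nabla\varphi(x)$. This lowers $\varphi(b)$ by more than $n$, so it happens at most $a$ times. Stop when an output is a $1$-solution for $\varphi$.

Until it is interrupted, an attempt coincides with a run on $\psi$. It therefore costs at most $Q_m(n)+2\le7Q_m(n)$ queries in expectation. With probability at least $2/3$, and always in the deterministic case, it ends in an interruption or in a solution. The expected number of attempts is at most $\frac32(a+1)\le3a$, and the bound follows. □
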